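\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Two Parallel Quantum Comparisons Are No Better Than One \\ (but Three Are)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent How many rounds does a quantum computer need to search an ordered list of $n$ elements, if it may make $k$ comparisons in each round? We find the leading constant, which was known only for $k=1$, in two settings:
\begin{itemize}
\item With perfect comparisons the answer is $(1+o(1))\ln n/\Lambda_{\lceil k/2\rceil}$, where $\pi=\Lambda_1<\Lambda_2<\cdots$ are the norms of explicit Hankel operators. Thus every second comparison is asymptotically worthless. For large $k$, a quantum round is worth a classical round of about $4.999k$ comparisons.
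\item With coherently noisy comparisons, correct with probability $p$, the answer is $(1+o(1))\ln n/(\pi\sin(k\theta/2))$ whenever $k\theta\le\pi$, where $\theta=\arcsin(2p-1)$.
\end{itemize}
\noindent Both results come from a formula that expresses the rate of search as an optimization over a single round. For perfect comparisons we solve this optimization by M\"obius invariance and reflection positivity.
\end{abstract}

\section{Introduction}

In ordered search we look for the position of a given element in a sorted list of length $n$, using comparisons. When answers are slow to arrive it is natural to send $k$ comparisons together and to count rounds. A classical algorithm then cuts the list into $k+1$ equal parts, and finishes in about $\ln n/\ln(k+1)$ rounds. We say that its \emph{rate} is $\ln(k+1)$. Every additional comparison raises this rate.

Ben-Or and Hassidim \cite{BH07} studied this batch model for classical algorithms with noisy answers. They used it as a tool for building a quantum algorithm, but that algorithm makes its comparisons one at a time. Here we ask what happens when the batch itself is quantum. What is the rate of $k$ parallel quantum comparisons, and where should they be placed?

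\subsection{Previous Results}

For $k=1$, Farhi, Goldstone, Gutmann and Sipser \cite{FGGS99} introduced translation invariant algorithms and reached $0.53\log_2 n$ queries. Ben-Or and Hassidim \cite{BH07} reached about $0.32\log_2 n$ expected queries. H{\o}yer, Neerbek and Shi \cite{HNS02} proved that exact algorithms need $(\ln n-1)/\pi$ queries, using the weight $1/|x-y|$ on pairs of inputs. Carolan and Childs \cite{CC26} recently matched this bound, so the rate of a single comparison is $\pi$. Their zero-error algorithm moves a wave packet along a logarithmic scale. Its analysis uses the fact that one comparison is unchanged by dilations about its cut, a symmetry which several distinct cuts do not have.

Parallel quantum queries were studied by Zalka \cite{Zal99} for unordered search, and in general by Jeffery, Magniez and de Wolf \cite{JMW17}. The latter characterize the number of rounds up to a constant factor. In ordered search with fixed $k$, that constant is the entire question. We know of no earlier work that determines it for any $k\ge2$. The results above place the rate between $\max(\pi,\ln(k+1))$ and $k\pi$.

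For noisy quantum comparisons, \cite[Theorem 4.1]{BH07} states a lower bound of $\Omega(\log n/I(p))$, where $I(p)=\Theta((2p-1)^2)$ is the capacity of the binary symmetric channel. The noise there is coherent. For such oracles amplitude amplification is known to improve the dependence on the bias quadratically \cite{IRY05}.

\subsection{Our Results}

Regard the state of the algorithm as a function of the hidden position. At the start this function varies on the scale $n$, and at the end it must vary on the scale $1$. We therefore measure progress by the mean logarithm of its frequency. We show that the largest gain possible in one round can be sustained for the whole run. This gain turns out to be invariant under all M\"obius maps, so the list behaves like a circle. A batch of comparisons acts by a pattern of signs, and on a circle the number of sign changes is even. Hence an odd batch gets one more cut for free, at infinity.

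For $m\ge1$ let $\Lambda_m$ be the norm of the operator $A_m$ on $L^2(0,\pi)$ with kernel $K_m(x+y)$, where
\[
K_m(z)=\sum_{l=0}^{m-1}\frac{1}{2m\sin\frac{z+2\pi l}{2m}} .
\]

\begin{thm}\label{main}
Fix $k\ge1$ and $0<\delta<1$. The number of rounds of $k$ parallel quantum comparisons that is necessary and sufficient to search a list of $n$ elements with error probability $\delta$ is
\[
(1+o(1))\,\frac{\ln n}{\Lambda_{\lceil k/2\rceil}} .
\]
The same holds for the expected number of rounds with zero error.
\end{thm}

\begin{thm}\label{values}
We have $\pi=\Lambda_1<\Lambda_2<\Lambda_3<\cdots$. Moreover
\[
\ln(2\kappa m)\le\Lambda_m\le\pi+\ln m,\qquad \Lambda_m=\ln(2\kappa m)+O(1/\ln m)\quad (m\to\infty),
\]
where, with $\gamma$ denoting Euler's constant,
\[
\kappa=2\exp\Big(\gamma+\frac{8}{\pi^2}\sum_{r\ge1\ \mathrm{odd}}\frac{\ln r}{r^2}\Big)=4.999\ldots
\]
\end{thm}

So $2m$ comparisons have the same rate as $2m-1$, while $2m+1$ do strictly better. Three parallel comparisons halve the number of classical rounds. Halving the number of quantum rounds requires $m\ge e^\pi$, that is, at least $47$ comparisons. As $k$ grows, the ratio between the quantum and classical rates tends to $1$.

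The same method handles noise and parallelism together. The oracle, a unitary version of the one in \cite{BH07}, is defined in Section \ref{sec:noisy}.

\begin{thm}\label{noisy}
Fix $1/2<p\le 1$, $0<\delta<1$ and $k\ge1$, and let $\theta=\arcsin(2p-1)$. If $k\theta\le\pi$, the number of rounds of $k$ coherently noisy comparisons that is necessary and sufficient for error probability $\delta$ is
\[
(1+o(1))\,\frac{\ln n}{\pi\sin(k\theta/2)} .
\]
\end{thm}

In this range it is optimal to ask the same question $k$ times. For $k=1$ the complexity is $\Theta(\log n/\sqrt{I(p)})$, so the lower bound stated in \cite{BH07} does not hold for this oracle.

Section \ref{sec:alg} states the rate formula and gives the algorithm. Sections \ref{sec:perfect} and \ref{sec:noisy} evaluate the formula for perfect and for noisy comparisons. Section \ref{sec:lower} proves the matching lower bound.

\section{Quantum Algorithm}\label{sec:alg}

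\subsection{Problem Settings}

The hidden position is $j\in\{1,\ldots,n\}$. Write $[j>i]\in\{0,1\}$ for the result of a comparison at $i\in\{0,\ldots,n\}$. The oracle is
\[
O_j\,\ket{i}\ket{c}=\ket{i}\,V_{[j>i]}\ket{c},
\]
where $V_0,V_1$ are known unitaries on the answer qubit. For perfect comparisons $V_0$ is the identity and $V_1$ is NOT. A \emph{round} is one application of $O_j^{\otimes k}$. Operations which do not depend on $j$ are free, and so is workspace.

Let $\Omega$ be the set of eigenvalues of $V_0^{-1}V_1$. We assume that $\Omega\ne\{1\}$ and that $\Omega$ is closed under complex conjugation. For perfect comparisons $\Omega=\{1,-1\}$. Undo $V_0$, write the answer qubits in the eigenbasis of $V_0^{-1}V_1$, and represent $j$ by any real $y\in(j-1,j)$. A round then multiplies each basis vector by a number of the form
\begin{equation}\label{eq:family}
u(y)=\prod_{l=1}^k\omega_l^{[y>x_l]},\qquad \omega_l\in\Omega ,
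\end{equation}
where $x_1,\ldots,x_k$ are the queried indices. Let $\mathcal U$ be the set of all functions (\ref{eq:family}), with arbitrary real $x_l$.

\medskip\noindent{\bf Definitions.} We work on the unit circle or on $\RR\cup\{\infty\}$, which we also regard as a circle. In both cases $|x-y|$ is the distance in the complex plane. A \emph{pattern with $N$ cuts} is a set of $N$ distinct points, together with a function $u$ of modulus $1$ which is constant on each arc between them. Adjacent arcs may carry the same value. The \emph{gain operator} $G_u$ is the self-adjoint operator on $L^2$ with kernel
\[
G_u(x,y)=\frac{1-\overline{u(x)}\,u(y)}{2|x-y|}.
\]

\begin{thm}[Rate formula]\label{rate}
Let $R=\sup_{u\in\mathcal U}\|G_u\|$. For a fixed oracle, fixed $k$ and fixed $0<\delta<1$, the number of rounds that is necessary and sufficient for error probability $\delta$ is $(1+o(1))\ln n/R$.
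\end{thm}

We prove sufficiency in this section and necessity in Section \ref{sec:lower}.

\subsection{The Gain of a Round}

We use two classical facts. First, the form
\[
B(g,h)=\int_0^\infty\!\!\int_0^\infty\frac{\overline{g(x)}h(y)}{x+y}\,dx\,dy
\]
on $L^2(0,\infty)$ has norm exactly $\pi$. This is Hilbert's inequality \cite[Chapter IX]{HLP52}. Also $B(g):=B(g,g)$ is the squared $L^2$ norm of the Laplace transform of $g$, so it is positive unless $g=0$. Second, for a kernel on $\RR$,
\begin{equation}\label{eq:homog}
|K(x,y)|\le\frac{\beta(x/y)}{|x-y|}\quad\Longrightarrow\quad \|K\|\le\int_\RR\frac{\beta(s)\,ds}{|s-1|\,|s|^{1/2}} .
\end{equation}
This follows by substituting $y=x/s$ and applying Minkowski's inequality.

\begin{lem}\label{basic}
Let $u$ be a pattern.
\begin{enumerate}
\item[(a)] If $\phi$ is a M\"obius map from one of our circles to one of our circles, then $G_{u\circ\phi}$ is unitarily equivalent to $G_u$.
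\item[(b)] If $u$ has $N$ cuts then $\|G_u\|\le\pi N$. If it has two cuts and values $u_1,u_2$, then $\|G_u\|=\pi|u_1-u_2|/2$.
\item[(c)] $\|G_u\|=\sup\{\ip{f}{G_uf}:\|f\|=1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Use the unitary $f\mapsto|\phi'|^{1/2}f\circ\phi$ and the identity $|\phi(x)-\phi(y)|=|\phi'(x)\phi'(y)|^{1/2}|x-y|$.

(b) On the line, $|G_u(x,y)|\le1/|x-y|$, and the kernel vanishes unless a cut lies between $x$ and $y$. Each cut contributes at most $\pi$ by Hilbert's inequality. Two cuts can be moved to $0$ and $\infty$. Then $G_u$ consists of two off-diagonal blocks, each a multiple of $B$ by a number of modulus $|u_1-u_2|/2$.

(c) Replacing $f$ by $\overline{uf}$ preserves $\|f\|$ and changes the sign of $\ip{f}{G_uf}$.
\end{proof}

By a \emph{step function} we mean a finite linear combination of indicators of bounded intervals. Its Fourier transform $\hat f(\xi)=(2\pi)^{-1/2}\int e^{-i\xi y}f(y)\,dy$ is $O(1/(1+|\xi|))$. Our measure of progress is
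\[
\ell(f)=\int\ln|\xi|\;|\hat f(\xi)|^2\,d\xi .
\]

\begin{lem}\label{gain}
For a pattern $u$ and a step function $f$ on $\RR$, we have $\ell(uf)-\ell(f)=\ip{f}{G_uf}$.
\end{lem}

\begin{proof}
For $0<\sigma<1/2$, Plancherel's theorem gives
\[
\iint\frac{|f(x)-f(y)|^2}{|x-y|^{1+\sigma}}\,dx\,dy=C_\sigma\int|\xi|^\sigma|\hat f|^2\,d\xi,\qquad C_\sigma=\int_\RR\frac{2-2\cos s}{|s|^{1+\sigma}}\,ds=\frac4\sigma+O(1).
\]
Subtract this from the same identity for $uf$, using
\begin{equation}\label{eq:diff}
|(uf)(x)-(uf)(y)|^2-|f(x)-f(y)|^2=2\,\mathrm{Re}\,\big[\overline{f(x)}f(y)\big(1-\overline{u(x)}u(y)\big)\big].
\end{equation}
Now let $\sigma\to0$. Since (\ref{eq:diff}) vanishes unless a cut separates $x$ from $y$, dominated convergence applies, and the left side tends to $4\ip{f}{G_uf}$. Since $\|uf\|=\|f\|$, the right side tends to $4(\ell(uf)-\ell(f))$.
\end{proof}

\subsection{Algorithm}

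Fix $u\in\mathcal U$ and a step function $f$ with $\|f\|=1$ and $\Delta:=\ip{f}{G_uf}>0$. By Lemma \ref{basic}(c) we can take $\Delta$ as close to $R$ as we like. Implicit constants in this subsection depend on $u$ and $f$. Put $y_j=j-1/2$.

The difficulty is that $uf$ need not resemble $f$, so it may be a poor starting point for the next round. We overcome this by using a superposition of all translates of $f$ and a wide range of its dilates. Up to a free unitary and a small error, such a state remembers only the number $\ell(f)$. Moving a wide packet along a logarithmic scale is the idea of \cite{CC26}. We replace their explicit driving operator by a comparison of Gram matrices, a viewpoint which goes back to \cite{BSS03}.

Let $w$ be a probability density on $\RR$, and let $g$ be a step function of norm $1$. For $y\in\RR$ define unit vectors $\varphi_w(y)\in L^2(\RR)$ and $W_{g,w}(y)\in L^2(\{\pm1\}\times\RR^2)$ by
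\[
\varphi_w(y)(\xi)=e^{i\xi y}\sqrt{\frac{w(\ln|\xi|)}{2|\xi|}},\qquad W_{g,w}(y)(\epsilon,v,b)=\sqrt{\frac{w(v)}2}\;g(\epsilon e^vy-b).
\]
Let $\mu_g$ be the distribution of $\ln|\xi|$ when $\xi$ has density $|\hat g|^2$. Its mean is $\ell(g)$.

\begin{lem}\label{gram}
There is a unitary which takes $\varphi_{w*\mu_g}(y_j)$ to $W_{g,w}(y_j)$ for every $j$.
\end{lem}

\begin{proof}
Apply Plancherel's theorem in $b$ and sum over $\epsilon$. This gives
\[
\ip{W_{g,w}(y)}{W_{g,w}(y')}=\iint w(v)|\hat g(\xi)|^2\cos\big(e^v|\xi|(y-y')\big)\,d\xi\,dv=\int(w*\mu_g)(v)\cos\big(e^v(y-y')\big)\,dv .
\]
The last expression is $\ip{\varphi_{w*\mu_g}(y)}{\varphi_{w*\mu_g}(y')}$. The two families have the same Gram matrix, so a unitary maps one to the other.
\end{proof}

\begin{lem}\label{oneround}
One round suffices to multiply the amplitude of every $(\epsilon,v,b)$ by $u(\epsilon e^vy_j-b)$. This takes $W_{f,w}(y_j)$ to $W_{uf,w}(y_j)$.
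\end{lem}

\begin{proof}
Away from its cuts, $y\mapsto u(\epsilon e^vy-b)$ is a known constant times a member of $\mathcal U$. For $\epsilon=-1$ this uses $\overline\Omega=\Omega$. For real $x$ we have $[y_j>x]=[j>i]$, where $i$ is $\lfloor x+1/2\rfloor$ truncated to $[0,n]$. So we compute the $k$ indices and the $k$ eigenvectors from $(\epsilon,v,b)$, apply the round, undo $V_0$, uncompute, and multiply by the known constant.
\end{proof}

Set $L=(\ln n)^{2/3}$ and $D=(\ln n)^{3/4}$, and let
\[
w_c(v)=\frac1{\pi L\cosh((v-c)/L)},\qquad c_t=-\ln n-2D+t\Delta,\qquad T=\Big\lceil\frac{\ln n+4D}{\Delta}\Big\rceil .
\]

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\begin{enumerate}
\item Prepare $\varphi_{w_{c_0}}(0)$.
\item For $t=0,\ldots,T-1$, let $w=w_{c_t-\ell(f)}$. Apply the unitary of Lemma \ref{gram} for $g=f$, then the round of Lemma \ref{oneround}, and then the inverse of the unitary of Lemma \ref{gram} for $g=uf$.
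\item Apply the Fourier transform, measure a point $x\in\RR$, and output $\lceil x\rceil$.
\end{enumerate}
\end{minipage}}

\medskip
The continuous registers are only a convenience. There are finitely many inputs, steps and basis states of the query registers, so the workspace vectors that occur span a space of finite dimension.

It remains to show that each iteration moves the packet by $\Delta$, and that the first and last steps work.

\begin{lem}\label{smooth}
For $g\in\{f,uf\}$ and all $c,y$, we have $\|\varphi_{w_c*\mu_g}(y)-\varphi_{w_{c+\ell(g)}}(y)\|=O(L^{-2})$.
\end{lem}

\begin{proof}
Put $w=w_{c+\ell(g)}$, and let $X+\ell(g)$ have distribution $\mu_g$. Then $\EE X=0$, and $\EE e^{|X|/2}<\infty$ by the bound on $\hat g$. We have $|w'|\le w/L$ and $|w''|\le w/L^2$. Taylor's theorem therefore gives
\[
|w(v-X)-w(v)+Xw'(v)|\le X^2L^{-2}e^{|X|/L}\,w(v).
\]
Take expectations. For $L\ge4$ we get $(w_c*\mu_g)(v)=w(v)(1+O(L^{-2}))$, uniformly in $v$. The distance in the lemma equals $\|\sqrt{w_c*\mu_g}-\sqrt w\|_2$, so it is $O(L^{-2})$.
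\end{proof}

\begin{lem}\label{correct}
For every $j$, the algorithm outputs $j$ with probability $1-o(1)$.
\end{lem}

\begin{proof}
The density $w_c$ has mass $O(e^{-D/L})=o(1)$ outside $[c-D,c+D]$. So all but $o(1)$ of the mass of the initial state lies in $|\xi|\le e^{-D}/n$, where $e^{i\xi y_j}=1+o(1)$. The initial state is thus within $o(1)$ of $\varphi_{w_{c_0}}(y_j)$.

Iteration $t$ is a unitary which takes $\varphi_{w*\mu_f}(y_j)$ exactly to $\varphi_{w*\mu_{uf}}(y_j)$. By Lemmas \ref{gain} and \ref{smooth}, these states are within $O(L^{-2})$ of $\varphi_{w_{c_t}}(y_j)$ and $\varphi_{w_{c_{t+1}}}(y_j)$ respectively. The errors add up to $O(T/L^2)=o(1)$. After step 2 the state is therefore within $o(1)$ of $e^{i\xi y_j}a(\xi)$, where $a=\varphi_{w_{c_T}}(0)$.

Let $a_1(\xi)=\min(1,e^{-D}|\xi|)\,a(\xi)$. Since $c_T\ge2D$, we have $\|a-a_1\|=o(1)$. The function $a_1$ is absolutely continuous, and $|a'|\le a/|\xi|$ gives $|a_1'|\le2e^{-D}a$. Hence $\int x^2|\hat a_1(x)|^2dx\le4e^{-2D}$. The Fourier transform of $e^{i\xi y_j}a_1(\xi)$ is $\hat a_1(x-y_j)$, so the measured point satisfies $|x-y_j|<1/2$ with probability $1-o(1)$.
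\end{proof}

Since $T=(1+o(1))\ln n/\Delta$ and $\Delta$ is arbitrarily close to $R$, this proves the upper bound in Theorem \ref{rate}.

\section{Parallel Search With a Perfect Oracle}\label{sec:perfect}

We now compute $R$ for $\Omega=\{1,-1\}$. The candidate for the best pattern is the square wave $s_m(x)=\sgn\sin(mx)$ on the unit circle, parametrized by the angle $x$. It cuts the circle into $2m$ equal parts. We first estimate its gain, and then show that no pattern with $2m$ cuts does better.

\subsection{The Gain of Equal Parts}

\begin{lem}\label{fold}
$\|G_{s_m}\|=\Lambda_m$. In computing this norm it suffices to consider even functions of period $2\pi/m$.
\end{lem}

\begin{proof}
The kernel of $G_{s_m}$ is nonnegative. It is invariant under the finite group generated by $x\mapsto-x$ and $x\mapsto x+2\pi/m$. Given $f$, let $F\ge0$ be such that $F^2$ is the average of $|f|^2$ over this group. Then $\|F\|=\|f\|$, and the Cauchy--Schwarz inequality gives $\ip{F}{G_{s_m}F}\ge\ip{f}{G_{s_m}f}$. So invariant functions suffice.

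An invariant function is determined by its values on $(0,\pi/m)$. The arcs of the opposite sign are the images of this arc under $y\mapsto-y-2\pi l/m$, for $0\le l<m$. Thus $G_{s_m}$ acts on these values with the kernel $\sum_l1/(2\sin((x+y+2\pi l/m)/2))$. Rescaling the arc to $(0,\pi)$ gives $A_m$.
\end{proof}

By Lemma \ref{basic}(b), $\Lambda_1=\pi$.

\begin{lem}\label{three}
$\Lambda_2>3.2$.
\end{lem}

\begin{proof}
For $0<z<2\pi$,
\[
K_2(z)-K_1(z)=\frac{\sin\frac z4+\cos\frac z4-1}{4\sin\frac z4\cos\frac z4}=\frac1{2(1+\sin\frac z4+\cos\frac z4)}>\frac15 .
\]
Substitute $v=\ln\tan(x/2)$ and $f(x)=F(v)\sqrt{\cosh v}$. This is unitary, and it turns $A_1$ into convolution with $1/(2\cosh(v/2))$. That function has integral $\pi$ and second moment $\pi^3$. Hence
\[
\ip{f}{A_1f}=\pi\|F\|^2-\frac12\int\frac{\|F(\cdot+s)-F\|^2}{2\cosh(s/2)}\,ds\ge\pi\|F\|^2-\frac{\pi^3}2\|F'\|^2 .
\]
Take $F(v)=e^{-|v|/10}$. Then $\|F\|^2=10$ and $\|F'\|^2=1/10$. Also $\int f\,dx=\int F(v)(\cosh v)^{-1/2}\,dv\ge10/3$. Therefore $10\Lambda_2\ge10\pi-\pi^3/20+20/9>32$.
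\end{proof}

\begin{lem}\label{asym}
$\ln(2\kappa m)\le\Lambda_m\le\pi+\ln m$, and $\Lambda_m=\ln(2\kappa m)+O(1/\ln m)$.
\end{lem}

\begin{proof}
For an integer $r\ge0$ let
\[
h(r)=\int_0^{2\pi}\frac{1-\cos rx}{4\sin(x/2)}\,dx=\sum_{l=1}^r\frac2{2l-1}.
\]
For $r\ge2$ we have $2/(2r-1)<\ln(r/(r-1))$. So for $r\ge1$ the sequence $h(r)-\ln r$ is decreasing, and it equals $\gamma+\ln4+O(1/r)$. If $f$ is a step function on the circle with Fourier coefficients $f_r$, then
\[
\frac14\iint\frac{|f(x)-f(y)|^2}{|e^{ix}-e^{iy}|}\,dx\,dy=2\pi\sum_rh(|r|)\,|f_r|^2 .
\]
Apply this to $f(mx)$ and to $s_m(x)f(mx)$, and subtract using (\ref{eq:diff}). With Lemma \ref{fold} we obtain
\begin{equation}\label{eq:fourier}
\Lambda_m=\sup_f\ \sum_rh(m|r|)\big(|(s_1f)_r|^2-|f_r|^2\big),
\end{equation}
where the supremum is over step functions with $\sum_r|f_r|^2=1$. Since $0\le h(mr)-h(r)\le\ln m$, comparison with the case $m=1$ gives $\Lambda_m\le\pi+\ln m$. The value of (\ref{eq:fourier}) at $f=1$ is
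\[
\lambda_m=\frac8{\pi^2}\sum_{r\ge1\ \mathrm{odd}}\frac{h(mr)}{r^2}.
\]
This is at least $\ln(2\kappa m)$, and it equals $\ln(2\kappa m)+O(1/m)$.

For the last claim, note that $1/(2\sin(x/2))=1/x+1/(2\pi-x)+O(1)$ on $(0,2\pi)$. Summing over $l$ gives
\[
K_m(z)=\frac{\ln m}\pi+\frac1z+\frac1{2\pi-z}+O(1).
\]
By Hilbert's inequality, $A_m$ differs from $\ln m$ times the projection on the constants by an operator of norm at most an absolute constant $C$. The Rayleigh quotient of $A_m$ at a constant is $\lambda_m$. Let $f$ be a unit vector whose component orthogonal to the constants has norm $b$. For large $m$,
\[
\ip{f}{A_mf}\le(1-b^2)\lambda_m+2Cb+Cb^2\le\lambda_m+\frac{C^2}{\lambda_m-C}. \qedhere
\]
\end{proof}

\subsection{Equal Parts Are Optimal}

Let $M_N$ be the supremum of $\|G_u\|$ over all patterns with $N$ cuts, allowing arbitrary values of modulus $1$. We can always add a cut at which $u$ does not jump, so $M_N$ is nondecreasing. We need two preparations: a best pattern exists, and it has a best state.

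\begin{lem}\label{attained}
For every $N\ge2$ the supremum $M_N$ is attained.
\end{lem}

\begin{proof}
We use induction. The case $N=2$ is Lemma \ref{basic}(b). For $N\ge3$, take a maximizing sequence on the unit circle. By Lemma \ref{basic}(a) we may keep three of the cuts at fixed points. Pass to a subsequence along which all the cuts and all the values converge.

Suppose first that the limiting cuts are distinct. Map them to the cuts of each pattern in the sequence by a homeomorphism which is linear in the angle on each arc. The slopes tend to $1$, so these maps change all distances by a uniform factor $1+o(1)$. After the corresponding unitary change of variables, the kernel differs from the limiting kernel by $o(1)/|x-y|$ when $x,y$ lie in different arcs, and by $0$ otherwise. As in Lemma \ref{basic}(b), the difference has norm $o(1)$. So the limiting pattern attains $M_N$.

Otherwise some point is the limit of exactly $r\ge2$ cuts. At most one of the three fixed cuts is among them, so $r\le N-2$. Map the circle to the line, sending this point to $0$ and a point which is not a limit of cuts to $\infty$. Now $r$ cuts lie in $(-\varepsilon,\varepsilon)$ and the others lie outside $[-c,c]$, where $c>0$ is fixed and $\varepsilon\to0$.

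Let $\eta(x)$ be $0$ for $|x|\le\varepsilon$, be $\pi/2$ for $|x|\ge c$, and be linear in $\ln|x|$ in between. Put $\chi_1=\cos\eta$ and $\chi_2=\sin\eta$. The kernel of $G_u-\chi_1G_u\chi_1-\chi_2G_u\chi_2$ is $G_u(x,y)(1-\cos(\eta(x)-\eta(y)))$. Its modulus is at most
\[
\frac{\pi^2}{8\ln^2(c/\varepsilon)}\cdot\frac{\ln^2|x/y|}{|x-y|},
\]
so its norm is $o(1)$ by (\ref{eq:homog}).

On the support of $\chi_1$, the function $u$ agrees with a pattern whose cuts are the $r$ inner ones and $\infty$. On the support of $\chi_2$, it agrees with a pattern whose cuts are the $N-r$ outer ones and $0$. Both patterns have at most $N-1$ cuts. Since $\chi_1^2+\chi_2^2=1$, we get $\ip{f}{G_uf}\le(M_{N-1}+o(1))\|f\|^2$. Thus $M_N=M_{N-1}$, which is attained by induction.
\end{proof}

\begin{lem}\label{eigen}
If $\|G_u\|>\pi$, then $\|G_u\|$ is an eigenvalue of $G_u$, with an eigenfunction that is nonzero almost everywhere.
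\end{lem}

\begin{proof}
Work on the unit circle, and choose disjoint small open arcs $J_i$ around the cuts. The part of the kernel on $\bigcup_iJ_i\times J_i$ is a direct sum of compressions of gain operators with two cuts. It has norm at most $\pi$. The remaining part of the kernel is bounded, so it defines a compact operator. The essential spectrum of $G_u$ therefore lies in $[-\pi,\pi]$. By Lemma \ref{basic}(c), $M=\|G_u\|$ is an eigenvalue. Let $f$ be an eigenfunction.

Map any arc of the pattern to $(0,\infty)$, and let $u_0$ be the value of $u$ there. For $x>0$,
\[
Mf(x)=\int_0^\infty\frac{g(y)}{x+y}\,dy,\qquad g(y)=\tfrac12\big(1-\overline{u_0}\,u(-y)\big)f(-y).
\]
So $f$ is real analytic on this arc. If it vanished identically there, we would have $B(g)=0$, hence $g=0$, and hence $uf=u_0f$ almost everywhere. This would give $\ip{f}{G_uf}=0$, a contradiction. So the zeros of $f$ in each arc are isolated.
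\end{proof}

The next proof uses reflection positivity. Its use with conformal reflections follows Frank and Lieb \cite{FL10}. Reflecting a sign pattern at a jump in order to prove periodicity is an idea from the work of Giuliani, Lebowitz and Lieb on Ising chains \cite{GLL06}.

\begin{thm}\label{extremal}
$M_{2m}=\Lambda_m$ for every $m\ge1$. For $m\ge2$, every maximizing pattern is a constant multiple of $s_m$ composed with a M\"obius map.
\end{thm}

\begin{proof}
The case $m=1$ is Lemma \ref{basic}(b). Let $m\ge2$ and $M=M_{2m}$. Then $M\ge\Lambda_2>\pi$. By Lemmas \ref{attained} and \ref{eigen} there are a pattern $u$ with $2m$ cuts and a function $f$, nonzero almost everywhere, such that $\ip{f}{G_uf}=M\|f\|^2$. List the cuts in cyclic order as $z_0,\ldots,z_{2m-1}$, with indices taken modulo $2m$.

Fix $i$, and map $z_i$ to $0$ and $z_{i+m}$ to $\infty$. Each open half-line now contains $m-1$ cuts. For $x>0$ write $f_\pm(x)=f(\pm x)$ and $u_\pm(x)=u(\pm x)$. Let $E_\pm$ be the contribution to $\ip{f}{G_uf}$ of the pairs $x,y$ which both have the sign $\pm$. Then
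\[
\ip{f}{G_uf}=E_++E_-+\mathrm{Re}\,\big[B(f_+,f_-)-B(u_+f_+,u_-f_-)\big].
\]
Double each half by setting $f^\pm(x)=f_\pm(|x|)$ and $u^\pm(x)=\sgn(x)\,u_\pm(|x|)$. Both $u^+$ and $u^-$ are patterns with $2m$ cuts, and
\[
\ip{f^\pm}{G_{u^\pm}f^\pm}=2E_\pm+B(f_\pm)+B(u_\pm f_\pm).
\]
It follows that
\[
\ip{f^+}{G_{u^+}f^+}+\ip{f^-}{G_{u^-}f^-}-2\ip{f}{G_uf}=B(f_+-f_-)+B(u_+f_++u_-f_-).
\]
The left side is at most $M(\|f^+\|^2+\|f^-\|^2-2\|f\|^2)=0$. Since $B$ is strictly positive, $f_+=f_-$ and $u_+f_+=-u_-f_-$. As $f\ne0$ almost everywhere, $u$ is odd.

This holds for every $i$. In particular $u$ changes sign at every cut, so the cuts are exactly its jumps. Let $\rho_i$ be the M\"obius involution which is $x\mapsto-x$ in the coordinates above. It preserves the set of jumps, so $\rho_i(z_{i+l})=z_{i-l}$ for all $l$.

Return to the unit circle. The map $\rho=\rho_1\rho_0$ sends $z_l$ to $z_{l+2}$. Its $m$-th power fixes at least four points and is therefore the identity. So $\rho$ is an automorphism of the disc of order $m$, and it fixes an interior point. Move that point to $0$, so that the fixed points of $\rho$ are $0$ and $\infty$. Both $\rho_0$ and $\rho_1$ conjugate $\rho$ to $\rho^{-1}$. They therefore preserve $\{0,\infty\}$, and act on the unit circle as isometries. The group they generate is transitive on the $2m$ arcs, so the arcs have equal length.
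\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
For $m\ge2$, the pattern $s_{m-1}$ with two added cuts is not a maximizer in Theorem \ref{extremal}. Hence $\Lambda_{m-1}<\Lambda_m$. The remaining claims are $\Lambda_1=\pi$ and Lemma \ref{asym}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $m=\lceil k/2\rceil$. A member of $\mathcal U$ takes the values $\pm1$, and has at most $k+1$ jumps on $\RR\cup\{\infty\}$. The number of jumps is even, so it is at most $2m$. Thus $R\le M_{2m}=\Lambda_m$. Conversely, send one cut of $s_m$ to $\infty$. Up to sign this gives a member of $\mathcal U$, with the $2m-1\le k$ finite cuts
\[
x_l=\cot\frac{\pi l}{2m},\qquad l=1,\ldots,2m-1 .
\]
So $R=\Lambda_m$, and Theorem \ref{rate} applies.

For zero error, check the output with two comparisons and restart if it is wrong. In the other direction, Theorem \ref{lower}(b) shows that on a uniformly random input a zero-error algorithm stops within $(1-\varepsilon)\ln n/R$ rounds with probability $o(1)$.
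\end{proof}

The best cuts are the quantiles of a Cauchy distribution. We have no closed form for $\Lambda_m$ when $m\ge2$. The bounds above give $3.2<\Lambda_2<3.84$.

One motivation for batches in \cite{BH07} is that a query may have to be sent while the previous answer is still on its way. Classically it pays to use the waiting time. With a delay of one query, Fibonacci search takes about $1.44\log_2n$ steps \cite{ABS02}, compared with $2\log_2n$ for idling. A quantum algorithm may as well idle.

\begin{cor}
Suppose that the registers of each query are returned only after the next query has been sent. Then quantum search with fixed error probability takes $(2+o(1))\ln n/\pi$ queries.
\end{cor}

\begin{proof}
Queries $2i-1$ and $2i$ are with the oracle at the same time, so they form one round with $k=2$. This gives the lower bound. For the upper bound, run the algorithm for $k=1$ and send a dummy query after each real one.
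\end{proof}

\section{Parallel Search With a Noisy Oracle}\label{sec:noisy}

The noisy oracle of \cite{BH07} gives the right answer with amplitude $\sqrt p$ and the wrong one with amplitude $\sqrt{1-p}$. As written there it is not unitary for $p<1$, since the images of the answer states $\ket0$ and $\ket1$ are not orthogonal. We keep its action on a fresh answer qubit,
\[
V_b\ket0=\sqrt p\,\ket b+\sqrt{1-p}\,\ket{1-b},
\]
and take $V_0,V_1$ to be rotations of the real plane. Then $V_0^{-1}V_1$ is a rotation by an angle with cosine $2\sqrt{p(1-p)}$, so $\Omega=\{e^{i\theta},e^{-i\theta}\}$. Every other real orthogonal completion gives either the same $\Omega$ or $\Omega=\{1,-1\}$, and in the latter case the noise can be removed entirely. Noise which leaks information to an environment is not covered by our results.

\begin{proof}[Proof of Theorem \ref{noisy}]
By Theorem \ref{rate} we have to show that $R=\pi\sin(k\theta/2)$. Put all $k$ comparisons at $0$, each with the eigenvalue $e^{i\theta}$. Lemma \ref{basic}(b) then gives $R\ge\pi\sin(k\theta/2)$.

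Now let $u$ be any function of the form (\ref{eq:family}). Put $\Phi(y)=\theta\sum_l[y>x_l]$ and $v=e^{i\Phi}$. The phase of $u$ changes by at most $|\Phi(x)-\Phi(y)|\le\pi$ between $x$ and $y$. Since $\Phi$ is nondecreasing,
\[
|G_u(x,y)|\le\frac{\sin\frac{\Phi(x)-\Phi(y)}2}{x-y}=e^{-i\Phi(x)/2}\;\frac{v(x)-v(y)}{2i(x-y)}\;e^{-i\Phi(y)/2}.
\]
Let $H$ be the Hilbert transform, which has kernel $1/(\pi(x-y))$ and norm $1$. The display shows that for every constant $c$,
\[
\|G_u\|\le\frac\pi2\|vH-Hv\|\le\pi\|v-c\|_\infty .
\]
The values of $v$ lie on an arc of length $k\theta\le\pi$. Taking $c$ to be the midpoint of its chord gives $\|v-c\|_\infty\le\sin(k\theta/2)$.
\end{proof}

For $k\theta>\pi$ the rate is still given by Theorem \ref{rate}, but we have not evaluated the supremum.

\section{Quantum Lower Bounds}\label{sec:lower}

Lemma \ref{gain} limits the growth of the mean logarithmic frequency, and is a continuous form of the argument of \cite{HNS02}. By itself it loses a factor $1-\delta$. To remove this loss we also follow a small power of the frequency, in the spirit of the multiplicative adversary method \cite{Spa08}.

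\begin{lem}\label{power}
There is an absolute constant $C$ such that for $u\in\mathcal U$, a step function $f$ and $0<\tau\le1/4$,
\[
\big\||\xi|^\tau\widehat{uf}\big\|\le(1+\tau R+Ck\tau^2)\,\big\||\xi|^\tau\hat f\big\| .
\]
\end{lem}

\begin{proof}
Write $u=a_0+\sum_{l=1}^ka_l\sgn(y-x_l)$ with $|a_l|\le1$. The unitary $U:\hat f\mapsto\widehat{uf}$ is $a_0$ times the identity plus a principal value integral operator with kernel
\[
S(\xi,\zeta)=\sum_l\frac{a_le^{-ix_l(\xi-\zeta)}}{\pi i(\xi-\zeta)},\qquad|S(\xi,\zeta)|\le\frac k{\pi|\xi-\zeta|}.
\]
Let $S_\tau$ have the kernel $(|\xi/\zeta|^\tau-1)S(\xi,\zeta)$, and let $S'$ have the kernel $\ln|\xi/\zeta|\,S(\xi,\zeta)$. Both are bounded by (\ref{eq:homog}), and
\[
|\xi|^\tau U\hat f=(U+S_\tau)\big(|\xi|^\tau\hat f\big),\qquad \ln|\xi|\;U\hat f=U\big(\ln|\xi|\,\hat f\big)+S'\hat f .
\]
The second identity and Lemma \ref{gain} give $\ip{\hat f}{U^*S'\hat f}=\ell(uf)-\ell(f)=\ip{f}{G_uf}$. By polarization and the density of step functions, $\|S'\|=\|G_u\|\le R$. Finally,
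\[
\big||s|^\tau-1-\tau\ln|s|\big|\le\tau^2\ln^2|s|\,\max(1,|s|^{1/4}),
\]
so (\ref{eq:homog}) gives $\|S_\tau-\tau S'\|\le Ck\tau^2$. The first identity now proves the lemma.
\end{proof}

\begin{thm}\label{lower}
Suppose an algorithm with $t$ rounds finds a uniformly random $j$ with probability $q$.
\begin{enumerate}
\item[(a)] $tR\ge q\ln n-O(1)$, with an absolute implied constant.
\item[(b)] If $0<\varepsilon<1$ and $t\le(1-\varepsilon)\ln n/R$, then $q=O(n^{-c\varepsilon^2})$, where $c>0$ depends only on $k$ and the oracle.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that the algorithm is unitary until a final measurement with orthogonal projections $\Pi_1,\ldots,\Pi_n$. Let $\psi_r(j)$ be its state after $r$ rounds. Define $\Psi_r(y)=n^{-1/2}\psi_r(j)$ for $y\in(j-1,j)$, and $\Psi_r(y)=0$ outside $(0,n)$. Let $\Xi_r$ be a random variable with density $\|\hat\Psi_r(\xi)\|^2$.

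A free unitary does not change this density. A round multiplies each coordinate of $\Psi_r$, which is a step function, by a member of $\mathcal U$. Also $n\Xi_0$ has the fixed density $(1-\cos\xi)/(\pi\xi^2)$. Summing Lemmas \ref{gain} and \ref{power} over the coordinates, we get for $0<\tau\le1/4$
\begin{equation}\label{eq:growth}
\EE\ln|\Xi_t|\le tR-\ln n+O(1),\qquad \EE|\Xi_t|^{2\tau}\le O(1)\cdot e^{2\tau(tR-\ln n)+2Ck\tau^2t}.
\end{equation}

Next we show that success requires high frequencies. Fix $b>0$, and let $\Psi^{\rm low}$ be the part of the final $\Psi_t$ with frequencies in $[-b,b]$. Fourier inversion and the Cauchy--Schwarz inequality give $\|\Pi_j\Psi^{\rm low}(y)\|^2\le(b/\pi)\|\Pi_j\Psi^{\rm low}\|_{L^2}^2$ for every $y$. Hence
\[
\sum_j\int_{j-1}^j\|\Pi_j\Psi^{\rm low}(y)\|^2dy\le\frac b\pi .
\]
The same sum for $\Psi_t$ equals $q$. By the triangle inequality,
\begin{equation}\label{eq:end}
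\sqrt q\le\sqrt{b/\pi}+\sqrt{\Pr(|\Xi_t|>b)} .
\end{equation}

(a) Inequality (\ref{eq:end}) implies $\Pr(|\Xi_t|\le b)\le1-q+2\sqrt{b/\pi}$. We also have $\Pr(|\Xi_t|\le b)\le nb/\pi$, because $\|\hat\Psi_t(\xi)\|^2\le n/(2\pi)$. Use the first bound for $b\ge1/n$ and the second for $b<1/n$. This gives
\[
-\EE\ln|\Xi_t|\le\int_0^\infty\Pr(|\Xi_t|\le e^{-v})\,dv\le(1-q)\ln n+O(1).
\]
Together with (\ref{eq:growth}), this proves (a).

(b) Taking $b=q$ in (\ref{eq:end}) gives $\Pr(|\Xi_t|>q)\ge q/6$. Therefore $\EE|\Xi_t|^{2\tau}\ge q^{1+2\tau}/6\ge q^{3/2}/6$. Choose $\tau=\varepsilon\min(1/4,R/(2Ck))$. The exponent in (\ref{eq:growth}) is then at most $-\tau\varepsilon\ln n$, which proves (b).
\end{proof}

Part (b) completes the proof of Theorem \ref{rate}.

For one perfect comparison per round, part (a) has the same leading term as \cite[Theorem 4.2]{BH07}. Its constant does not depend on $k$, so it also applies when $k$ grows with $n$. With $R\le\pi+\ln\lceil k/2\rceil$, it shows that if $k\to\infty$ and $\delta\to0$, a quantum algorithm needs $(1-o(1))\ln n/\ln(k+1)$ rounds, just as a classical one does.

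\begin{thebibliography}{FGGS99}
\small

\bibitem[ABS02]{ABS02} A. Ambainis, S. A. Bloch, D. L. Schweizer, ``Delayed binary search, or playing twenty questions with a procrastinator,'' {\it Algorithmica} 32, 2002.

\bibitem[BH07]{BH07} M. Ben-Or, A. Hassidim, ``The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well),'' arXiv:quant-ph/0703231, 2007, and {\it FOCS'08}, 221--230. Theorem numbers refer to the arXiv version.

\bibitem[BSS03]{BSS03} H. Barnum, M. Saks, M. Szegedy, ``Quantum query complexity and semi-definite programming,'' {\it CCC'03}, 2003.

\bibitem[CC26]{CC26} J. Carolan, A. M. Childs, ``Optimal quantum algorithms for ordered search,'' arXiv:2609.34293, 2026.

\bibitem[FGGS99]{FGGS99} E. Farhi, J. Goldstone, S. Gutmann, M. Sipser, ``Invariant quantum algorithms for insertion into an ordered list,'' arXiv:quant-ph/9901059, 1999.

\bibitem[FL10]{FL10} R. L. Frank, E. H. Lieb, ``Spherical reflection positivity and the Hardy--Littlewood--Sobolev inequality,'' arXiv:1003.5248, 2010.

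\bibitem[GLL06]{GLL06} A. Giuliani, J. L. Lebowitz, E. H. Lieb, ``Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions,'' {\it Phys. Rev. B} 74, 064420, 2006.

\bibitem[HLP52]{HLP52} G. H. Hardy, J. E. Littlewood, G. P\'olya, {\it Inequalities}, second edition, Cambridge University Press, 1952.

\bibitem[HNS02]{HNS02} P. H{\o}yer, J. Neerbek, Y. Shi, ``Quantum complexities of ordered searching, sorting, and element distinctness,'' {\it Algorithmica} 34, 429--448, 2002.

\bibitem[IRY05]{IRY05} K. Iwama, R. Raymond, S. Yamashita, ``General bounds for quantum biased oracles,'' {\it IPSJ Digital Courier} 1, 2005.

\bibitem[JMW17]{JMW17} S. Jeffery, F. Magniez, R. de Wolf, ``Optimal parallel quantum query algorithms,'' {\it Algorithmica} 79, 2017. arXiv:1309.6116.

\bibitem[\v{S}pa08]{Spa08} R. \v{S}palek, ``The multiplicative quantum adversary,'' {\it CCC'08}, 2008.

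\bibitem[Zal99]{Zal99} C. Zalka, ``Grover's quantum searching algorithm is optimal,'' {\it Phys. Rev. A} 60, 2746--2751, 1999.

\end{thebibliography}
\end{document}
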